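# Escape, release and the control of multiphase rhythms in fast–slow inhibitory networks: a classification *via* local timing lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central pattern generator needs a stable rhythm whose phases can be retimed by tonic inputs. We determine which combinations of escape and release transitions provide this in the singular limit of an inhibitory network of $N$ fast–slow cells. The cells may all differ. We assume that one cell is active at a time, that each cell has one slow variable with contracting kinetics, and that a silent cell recovers at a rate independent of which cell inhibits it. For $N\ge3$ and nondegenerate excitatory drives, a cyclic rhythm is linearly stable with locally controllable phase durations if and only if every transition is a release. A cyclic escape rhythm has exactly $N-2$ unstable Floquet multipliers. A stable mixed rhythm has one cell whose drive sets the period and another whose drive has no effect on timing. We also describe networks of $N\ge 3$ cells that switch only by escape, with one escape level per cell. Depending on an explicit load parameter, either the phase durations shrink to zero, or almost every solution follows the same chaotic statistics and displays every finite firing pattern. For Heaviside synapses and regular fast jumps, nondegenerate rhythms and chaotic invariant sets persist at small positive timescale ratios.

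## 1 Introduction

Breathing, walking and feeding are driven by central pattern generators (CPGs) in which groups of neurons take turns being active. Many CPG models produce this behavior through mutual inhibition between fast–slow units. Activity then changes hands in one of two ways (Wang and Rinzel, 1992; Skinner et al., 1994). In a *release*, the active cell stops of its own accord. In an *escape*, a silent cell overcomes inhibition and shuts the active cell off.

The mechanism affects how tonic inputs control the rhythm. For two cells, Daun et al. (2009) found escape particularly well suited to adjusting one phase at a time. Yu et al. (2022) studied three identical cells using the local timing response curve (lTRC) of Wang et al. (2021). They found nearly independent modulation of active phases under release. They also found, numerically and through a singular-limit map, that the symmetric rhythm is unstable under intrinsic escape. They left open what happens when cells differ, when a cycle contains both mechanisms, as in the respiratory model of Rubin et al. (2009), and when the number of cells or its parity changes.

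In this paper we answer these questions for the singular model of section 2, whose main restriction is that recovery does not depend on the source of inhibition. Theorem 1 classifies all cyclic rhythms built from escapes and releases. With three or more cells and nondegenerate drives, only pure release gives both stability and control of all durations. Theorem 2 treats transitions timed jointly by two cells and, for identical cells, locates the exact loss of stability. Theorem 3 shows what a pure escape network with one escape level per cell does instead of settling into a rhythm. Theorem 4 carries nondegenerate rhythms and chaotic sets over to the differential equations, under regularity conditions on the jumps.

Several lines of earlier work are close to ours. Three-cell inhibitory circuits have been studied through explicit maps, fast–slow analysis and computation (Rubin and Terman, 2012; Collens et al., 2020; Park and Rubin, 2022). Terman et al. (2013) showed that inhibition can generate irregular activity through expanding maps. Wroblowski and Sepulchre (2026) design rings of rebound cells with locally tunable delays.

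The contrast between escape and release parallels that between the chaotic switched arrival system and the periodic switched server system of Chase et al. (1993); see also Schürmann and Hoffmann (1995) and Blank and Bunimovich (2004). Those systems have constant, exactly balanced rates, and so reduce to piecewise linear maps on a simplex. Our cells have nonlinear, unrelated kinetics and no such conservation law. Our linearized escape maps are weighted versions of the fully subtractive continued fraction algorithm, and Lemma 1 follows the strategy of Avila and Delecroix (2015) of estimating a norm on the kernel of a Perron vector. The main new analytic ingredient is an estimate that is uniform in the number of transitions (Lemma A1).

Section 2 presents the model, section 3 the results, and section 4 their implications and limits. The longer proofs are in the appendices.

## 2 Model systems

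### 2.1 Inhibitory circuit

**Equations.** We consider

$$\epsilon v_i'=F_i\Big(v_i,h_i,d_i,\sum_{j\ne i}g_{ji}H(v_j-\theta)\Big),\qquad h_i'=G_i(v_i,h_i),\qquad i=1,\dots,N. \tag{1}$$

Here $F_i,G_i$ are smooth, $H$ is the Heaviside function, and $d_i$ is a tonic drive. As $\epsilon\to0$, each voltage follows a branch of its nullcline between jumps. When one cell is active at a time, this leads to the *singular model*

$$h_i'=-p_i(h_i)\ \text{ if cell $i$ is active},\qquad h_i'=q_i(h_i)\ \text{ if it is silent}. \tag{2}$$

We scale $h_i$ to lie in $(0,1)$ and assume throughout that

$$p_i,q_i\in C^1[0,1],\qquad p_i(0)=q_i(1)=0,\qquad p_i'>0>q_i'. \tag{H}$$

Thus $p_i/q_i$ has positive derivative. The usual approximation $p_i=h/\tau_{R,i}$, $q_i=(1-h)/\tau_{L,i}$ is an example.

In (2), $q_i$ does not depend on which cell is active. This holds if the synapses onto cell $i$ have equal strength. It holds for arbitrary strengths if $G_i$ is independent of voltage over the silent range.

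**Phase transition mechanisms.** A transition from active cell $a$ to cell $b$ is an *escape* if it occurs when $h_b$ rises to a level $E_{ab}$. It is a *release* if it occurs when $h_a$ falls to a level $R_a$; the fast dynamics then selects $b$. A level may come from a knee of a nullcline (the intrinsic mechanisms) or from the threshold $\theta$ (the synaptic mechanisms).

In sections 3.1, 3.2 and 3.4 we also allow *graded* transitions. These occur on a $C^1$ curve $\Psi(h_a,h_b)=0$ whose partial derivatives satisfy $\Psi_a\le0\le\Psi_b$ and do not both vanish. Their *escape fraction* is

$$\alpha=\frac{q_b\Psi_b}{q_b\Psi_b-p_a\Psi_a}\in[0,1].$$

An escape has $\alpha=1$ and a release has $\alpha=0$.

### 2.2 Rhythms and control

A *rhythm* is a periodic solution of (2) in which every cell takes part and every phase has positive length. We require that small changes of state or drive preserve its sequence of transitions. It has $N-1$ nontrivial Floquet multipliers, and we call it *stable* if all lie strictly inside the unit circle.

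A rhythm is *cyclic* if its firing order is $1,2,\dots,N$. We write $t_i$ for its phase durations and $T=\sum t_i$ for its period. If no nontrivial multiplier equals 1, the sensitivity matrix

$$\mathbf C=(\partial t_i/\partial d_j)$$

is defined. The rhythm is *controllable* if $\mathbf C$ is invertible, in which case the drives can produce every nearby vector of durations.

The drive $d_i$ acts, in a $C^1$ manner, only on $p_i$, $q_i$, $R_i$ and the levels $E_{ai}$. If phase $i$ begins by escape, the silent time of cell $i$ is a function $f_i$ of its preceding active time. If phase $i$ ends by release, its active time is a function $g_i$ of its preceding silent time. We call the drives *effective* if $\partial f_i/\partial d_i<0$ and $\partial g_i/\partial d_i>0$ whenever these functions apply. This holds, for instance, if drive lowers a cell's levels at a nonzero rate and leaves $p_i,q_i$ unchanged.

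## 3 Stability and phase-duration control

### 3.1 Timing lags

Write a first-order perturbation as $\delta h_i=-x_ih_i'$. The *lag* $x_i$ is the lTRC of cell $i$'s slow flow applied to $\delta h_i$. It is also the infinitesimal form of the time metric used by Terman et al. (1998). Lags are constant between transitions.

A transition $a\to b$ is delayed by $\xi=\alpha x_b+(1-\alpha)x_a$. Since $h_i$ is continuous, $h_i'(\xi-x_i)$ is the same on both sides of the transition. Put $\kappa=p_a/q_a$ and $\nu=q_b/p_b$, evaluated at the transition. Then

$$\begin{aligned}x_a^+&=x_a+A(x_b-x_a),&A&=\alpha(1+\kappa),\\ x_b^+&=x_b+B(x_a-x_b),&B&=(1-\alpha)(1+\nu),\end{aligned}\tag{3}$$

and all other lags are unchanged. The nontrivial multipliers are the eigenvalues of the product of these maps, taken modulo constant vectors.

In a cyclic rhythm, let $\kappa_i$ be $p_i/q_i$ at the end of phase $i$, and let $\nu_i$ be $q_i/p_i$ at its start. Then $f_i'=\kappa_i$ and $g_i'=\nu_i$. The silent time $T-t_i=\int dh/q_i$ equals the time integral of $p_i/q_i$ over the active phase. By (H),

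$$\kappa_it_i<T-t_i<t_i/\nu_i. \tag{4}$$

### 3.2 A maximum principle

While cell $a$ is active, let $\eta=(x_j-x_a)_{j\neq a}$. Call $\eta$ *straddling* if its entries are neither all positive nor all negative. Let $I$ be the smallest interval containing all $N$ lags. Its length $|I|$ is a norm of $\eta$. If $\eta$ is straddling, both endpoints of $I$ are lags of silent cells.

**Lemma 1.** *Suppose $A>1>B$ at every transition, as is the case for escapes.*

1. *The inverse $Q_n:\eta^+\mapsto\eta$ of each transition map is a nonnegative matrix that preserves strictly positive vectors.*
2. *If $\eta$ is straddling, then so is $\eta^+$, and $I\subset I^+$.*
3. *A rhythm with any firing order has at least $N-2$ multipliers outside the unit circle. The remaining one is the reciprocal of the spectral radius of the product $Q$ of the $Q_n$ over a period.*

*Proof.* By (3),

$$\eta_b=\frac{\eta_a^+}{A+B-1},\qquad \eta_j=\eta_j^++(1-B)\eta_b\quad(j\ne a,b).$$

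This proves part 1 and the invariance of straddling. The old lag $x_b$ lies between $x_b^+=x_b-B\eta_b$ and $x_a^+=x_b+(A-1)\eta_b$. The other silent lags do not move, so $I\subset I^+$.

For part 3, take a nonnegative left eigenvector of $Q$ for its spectral radius. Its kernel is invariant, has dimension $N-2$, and consists of straddling vectors. By part 2, no multiplier on this kernel lies inside the unit circle.

Suppose one lies on the circle. Then some nonzero real solution in the kernel returns arbitrarily close to its initial value, so its interval $I$ is constant. Let $X=\max I$. If the entering cell has $x_b=X$, then $x_a^+\le X$ forces $x_a=X$. But $x_a$ was formed at the previous transition as an average of two lags, with weight $1-B>0$ on the cell then entering. That cell therefore also entered with lag $X$, and by induction so did all earlier ones.

Some silent cell always has lag $X$, and it later enters with that lag. Hence every entering lag equals $X$. Then all silent lags equal $X$ and $I$ is a point, a contradiction. ∎

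### 3.3 Cyclic rhythms

Call cell $i$ a *pacemaker* if phase $i$ begins by escape and ends by release. Call it a *follower* if phase $i$ begins by release and ends by escape. The two types alternate around the cycle, so they are equal in number.

**Theorem 1.** *Consider a cyclic rhythm of (2) with $N\ge2$ and effective drives, in which each transition is an escape or a release.*

**(a)** *If all transitions are releases, the rhythm is stable, and $\mathbf C$ is invertible with positive entries.*

**(b)** *If all are escapes, exactly $N-2$ nontrivial multipliers lie outside the unit circle and one lies inside. The matrix $\mathbf C$ is invertible with negative off-diagonal entries.*

**(c)** *Otherwise there are $m\ge1$ pacemakers, and the nontrivial multipliers are:*

- *$1$, repeated $m-1$ times;*
- *$\kappa_i\nu_i\in(0,1)$ for each follower;*
- *$-\kappa_i$ for each phase that begins and ends by escape;*
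- *$-\nu_i$ for each phase that begins and ends by release.*

*If $m=1$, then $\mathbf C$ has rank $N-1$. Locally, the period depends only on the pacemaker's drive, and no duration depends on the follower's drive.*

*Consequently, for $N\ge3$, the rhythm is stable and controllable if and only if all its transitions are releases.*

*Proof.* **Release.** Successive phase durations $\tau_n$ satisfy

$$\delta\tau_n=\nu_n(\delta\tau_{n-1}+\dots+\delta\tau_{n-N+1}),$$

where cell indices are read modulo $N$. By (4), $\gamma=\max_i\nu_i(T-t_i)/t_i<1$. Thus $|\delta\tau_n|/t_n$ is at most $\gamma$ times the largest of its $N-1$ predecessors, and decays exponentially. Each lag is the delay of that cell's last or next release, so lag differences decay too.

**Escape.** By Lemma 1, it suffices to show that $Q$ has spectral radius greater than 1. At the start of phase $i$, let $r_i$ be the vector of times that the silent cells will wait before activating. Every entry of $Q_ir_{i+1}-r_i$ equals $(T-t_i)/\kappa_i-t_i$, which is positive by (4). Hence $Qr_1>r_1>0$ entrywise, as required.

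**Mixed transitions.** An escape $a\to b$ changes only $x_a$, to $(1+\kappa_a)x_b-\kappa_ax_a$. A release changes only $x_b$, to $(1+\nu_b)x_a-\nu_bx_b$.

List the pacemakers first. Next list the release–release cells by distance from the preceding pacemaker, then the escape–escape cells by distance to the next pacemaker, and finally the followers. Every transition matrix is lower triangular in this order. The diagonal of their product gives the stated multipliers, together with the trivial one. Inequality (4) gives $\kappa_i\nu_i<1$.

**Sensitivity.** Differentiating $T-t_i=f_i(t_i,d_i)$ or $t_i=g_i(T-t_i,d_i)$ gives

$$\delta t_i=u_i\,\delta T+\beta_i\,\delta d_i,\qquad\beta_i>0. \tag{5}$$

In the first case $u_i=1/(1+\kappa_i)>t_i/T$. In the second, $u_i=\nu_i/(1+\nu_i)<t_i/T$. So $U=\sum u_i$ exceeds 1 for pure escape and is below 1 for pure release. In both cases, summing (5) gives

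$$\mathbf C_{ij}=\beta_j\Big(\delta_{ij}+\frac{u_i}{1-U}\Big),\qquad \det\mathbf C=\frac{\prod_j\beta_j}{1-U}. \tag{6}$$

Now let $m=1$. The pacemaker shuttles between its own two levels, which determines $T$. The follower appears in no transition condition, so its drive changes no duration. Equation (5) holds for every other cell. Thus $\delta t=0$ forces $\delta d_i=0$ for all cells except the follower, and the rank is $N-1$. ∎

For release, the control is also global.

**Proposition 1.** *Suppose activity always passes from cell $i$ to cell $i+1$ by release. Every $(t_1,\dots,t_N)\in(0,\infty)^N$ is the duration vector of a cyclic rhythm for exactly one choice of levels $(R_1,\dots,R_N)$. For that choice, the durations of every solution with this firing order converge to the $t_i$.*

*Proof.* Let cell $i$ be active for time $t_i$, starting from $h(0)$. The time needed to recover to $h(0)$ is $\int_0^{t_i}(p_i/q_i)(h(s))\,ds$. By (H), this increases strictly from 0 to $\infty$ as $h(0)$ goes from 0 to 1. Exactly one start gives $T-t_i$, and it determines $R_i=h(t_i)$.

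After one cycle, $\tau_n=g_n(\tau_{n-1}+\dots+\tau_{n-N+1})$. Each $g_i$ is increasing and strictly concave, with $g_i(0)=0$. The maximum of 1 and the last $N-1$ ratios $\tau_k/t_k$ is therefore nonincreasing. If its limit $M$ exceeded 1, we would have

$$M=\limsup\tau_n/t_n\le\max_i g_i\big(M(T-t_i)\big)/t_i<M.$$

So $M=1$. The minimum is handled in the same way. ∎

### 3.4 Graded transitions

Lemma 1 shows that the instability extends to graded transitions near escape, for any cells and any firing order. For identical cells we can say exactly where it begins.

**Theorem 2.** *Consider an equal-duration cyclic rhythm of $N\ge3$ identical cells in (2), with the same escape fraction $\alpha$ at every transition. It is stable if $\alpha(1+\kappa)<1$. It has exactly $N-2$ multipliers outside the unit circle if $\alpha(1+\kappa)>1$.*

*Proof.* The map (3), followed by a cyclic relabeling, has characteristic polynomial

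$$\chi(\lambda)=(\lambda^{N-1}-A)(\lambda-B)-(1-A)(1-B).$$

The multipliers are the $N$th powers of its roots. Fix $\kappa,\nu$ and vary $\alpha$. By (4),

$$\chi'(1)=\alpha(N-1-\kappa)+(1-\alpha)\big(1-(N-1)\nu\big)>0,$$

so the trivial root is simple.

Let $\alpha<1$, $A\neq1$, $|\lambda|=1$ and $\lambda\ne1$. Then $|\lambda-B|>|1-B|$ and $|\lambda^{N-1}-A|\ge|1-A|>0$, so $\chi(\lambda)\neq0$. Roots can therefore cross the circle only at $A=1$. Theorem 1 supplies the counts at $\alpha=0$ and $\alpha=1$. ∎

### 3.5 Escape networks

An *escape network* is the singular model with no release and with levels $E_{ab}=E_b\in(0,1)$. Its states satisfy $h_j\le E_j$, and the first silent cell to reach its level becomes active. We discard solutions with ties, which arise from a null set of initial states. A finite or infinite sequence of cells is *admissible* if consecutive entries differ.

Define

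$$\rho_j=\frac{q_j(E_j)}{p_j(E_j)+q_j(E_j)},\qquad \rho=\sum_j\rho_j.$$

Here $\rho_j$ is the fraction of time that cell $j$ must be active to hold $h_j$ at its escape level. We call $\rho$ the *load*.

**Theorem 3.** *Consider an escape network with $N\ge3$. If $\rho\ge1$, the phase durations tend to zero along every solution. If $\rho<1$, the following hold.*

**(a)** *Every doubly infinite admissible sequence in which each cell occurs infinitely often in both directions is the firing order of exactly one solution defined for all time, up to time translation. There are no other solutions defined for all time.*

**(b)** *The map from one transition to the next has an ergodic invariant probability measure $\mu$ to which the empirical measures of Lebesgue-almost every initial state converge. Along almost every solution, each finite admissible word occurs with a positive frequency that does not depend on the initial state.*

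**(c)** *There is $c>0$ such that, under $\mu$ and given any finite firing history, each silent cell fires next with probability at least $c$. In particular, $\mu$ has positive entropy.*

The proof is in Appendix A. By part (a), every periodic admissible order that uses all the cells belongs to exactly one rhythm when $\rho<1$. By Lemma 1, all of these rhythms are unstable.

### 3.6 Positive timescale ratio

The *trigger* of a transition is the incoming cell for an escape and the outgoing cell for a release. We call a singular solution *regular for (1)* if the following hold.

- **(R1)** In each phase, every cell follows a branch of $F_i=0$ with $\partial_vF_i<0$ on which its slow flow is (2). The active cell is strictly above $\theta$ and the others are strictly below. These inequalities also hold at the ends of the phase, except for the trigger at the final instant.
- **(R2)** The trigger either crosses $\theta$ at nonzero slow speed with $\partial_vF_i<0$, or reaches a generic fold away from $\theta$ and jumps across $\theta$.
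- **(R3)** After this crossing, with $h$ frozen, the voltages make finitely many further threshold crossings, transversally and at distinct times, and converge to the branches of the next phase. A slowly crossing trigger counts as having crossed, and the first change in its input must push it further to that side.

**Theorem 4.** **(a)** *Suppose a rhythm with escape and release transitions is regular for (1) and has no nontrivial multiplier equal to 1. For small $\epsilon>0$, system (1) has a nearby periodic orbit. As $\epsilon\to0$, its durations and $N-1$ of its nontrivial multipliers converge to those of the rhythm, and the other $N$ multipliers tend to 0.*

**(b)** *Consider an escape network with $N\ge3$ and $\rho<1$, and fix $L$. Suppose the solutions of Theorem 3(a) in which every $L$ consecutive phases involve all cells are regular for (1). Then there is $\epsilon_L>0$ such that, for $0<\epsilon<\epsilon_L$, each of their firing orders is realized by a hyperbolic solution of (1) with $N-2$ expanding directions.*

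The proof is in Appendix B. As an example, take

$$\epsilon v_i'=-v_i+h_i+d_i-\sum_{j\ne i}H(v_j),\qquad h_i'=\frac1{1+e^{v_i}}-h_i,$$

with

$$d_i>\tfrac12,\qquad\sum_i\big(d_i-\tfrac12\big)<\tfrac12-\tfrac1{1+e}\approx0.231.$$

The active and silent branches are $v=h+d_i$ and $v=h+d_i-1$, so $E_i=1-d_i$. Condition (H) holds after rescaling the interval between the two slow rest points, and the displayed inequality says that $\rho<1$. At each transition the outgoing cell falls through 0, the incoming cell then rises, and the others stay below 0. So Theorem 4(b) applies for every $L$.

## 4 Discussion

For cyclic rhythms of $N\ge3$ cells in the singular model, with effective drives, the classification is as follows.

| Transitions | Stability | Control by tonic drives |
|---|---|---|
| All release | Always stable | All $N$ durations |
| Mixed, one pacemaker | Stable exactly when the multipliers $-\kappa_i,-\nu_i$ of Theorem 1(c) exceed $-1$ | Rank $N-1$ |
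| Mixed, several pacemakers | Never stable; the pacemakers must have equal periods | $\mathbf C$ is not defined |
| All escape | $N-2$ unstable directions | Full rank, on an unstable orbit |

Parity plays no role. The two-cell circuit is exceptional because it is the only one with $N-2=0$. The advantages of escape in half-center oscillators therefore do not carry over to larger circuits of this class.

Formula (6) accounts for the nearly independent modulation that Yu et al. (2022) observed under release. When silent cells have almost fully recovered, the $\nu_i$ are small and $\mathbf C$ is nearly diagonal. The formula also reproduces the shortening of the other phases that they saw under escape.

Those authors report a stable synaptic escape rhythm, and stable short–long patterns under intrinsic escape, using smooth synapses and a fixed timescale ratio. Lemma 1 shows that this stability must come from effects outside the pure escape singular model. Theorem 2 offers one candidate: when $\kappa$ is small, a slight influence of the outgoing cell on the transition time is enough to stabilize the rhythm. We have not tested this explanation at their parameter values.

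The assumption on recovery rates cannot be dropped. Suppose three identical cells escape cyclically, recovering at rate $c_1q$ in their first silent phase and $c_2q$ in their second. Then $c_1\tau_{n+1}+c_2\tau_{n+2}=f(\tau_n)$, with characteristic polynomial $c_2\lambda^2+c_1\lambda-\kappa$. The equal-duration rhythm is stable exactly when $c_2>c_1+\kappa$.

Two further limits should be noted. For $\epsilon>0$ we obtain chaotic invariant sets, but we do not prove that they attract. Also, typical solutions in Theorem 3 contain arbitrarily short phases. Cells that are bistable under inhibition cannot be shut off immediately after escaping, so for them the model applies only until such a phase occurs. Describing what follows requires a theory of overlapping active phases.

## Appendix A. Proof of Theorem 3

### A.1 The transition map

Let $f_j(\tau)$ be the time cell $j$ needs to recover to $E_j$ after being active for time $\tau$. Its derivative is $p_j/q_j$ at the end of the active phase. By (H), $f_j$ is bounded and $C^2$, with

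$$f_j(0)=0,\qquad f_j'>0>f_j'',\qquad \rho_j\big(1+f_j'(0)\big)=1.$$

When cell $a_n$ activates, let $r_{n,j}=\int_{h_j}^{E_j}dh/q_j$ be the waiting time of cell $j$. Then $r_n$ lies in $X_{a_n}$, where $X_a=\{r\ge0:r_a=0\}$, and

$$\tau_n=r_{n,a_{n+1}},\qquad r_{n+1,a_n}=f_{a_n}(\tau_n),\qquad r_{n+1,j}=r_{n,j}-\tau_n\quad(j\ne a_n). \tag{7}$$

An *orbit* with admissible itinerary $(a_n)$ is any sequence $r_n\in X_{a_n}$ satisfying (7). Ties are allowed for now.

Put $W(r)=\sum\rho_jr_j$. Then

$$W(r_{n+1})-W(r_n)=\rho_{a_n}\big(\tau_n+f_{a_n}(\tau_n)\big)-\rho\tau_n. \tag{8}$$

The $\tau_n$ are bounded, so the right side is at most $(1-\rho)\tau_n-c\tau_n^2$ for some $c>0$. If $\rho\ge1$, it follows that $\sum\tau_n^2<\infty$. This proves the first assertion.

From now on $\rho<1$. Put $c_*=(1-\rho)/2$ and choose $\tau_*>0$ so that

$$\rho_j\big(1+f_j'(\tau_*)\big)-\rho\ge c_*\quad\text{for all }j. \tag{9}$$

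If $\tau_n\le\tau_*$, then $W$ increases by at least $c_*\tau_n$. Otherwise $W(r_{n+1})\ge w_*:=\min_j\rho_jf_j(\tau_*)$.

Fix $0<w\le w_*<w'$, and fix $\bar r$ larger than every $\sup f_j$ and every $w'/\rho_j$. In the disjoint union of the $X_a$, set

$$Y=\{w\le W\le w'\}\ \subset\ K=\{W\ge w,\ \max_jr_j\le\bar r\}.$$

The set $K$ is compact and forward invariant. Below, the constants $c,C>0$ and $\gamma\in(0,1)$ depend only on the network, $Y$ and $K$. The symbol $\asymp$ means comparability up to such constants.

Call an index interval $[n,m]$ *brief* if some cell is missing from $a_n,\dots,a_{m-1}$. For an orbit in $K$, it lasts at most time $\bar r$, although it may contain arbitrarily many steps. The *round* starting at $n$ ends at the first $m$ for which $a_n,\dots,a_m$ contains every cell. A round is brief.

Every round contains a step with $\tau_i\ge c$. Indeed, at its end each silent cell has been reset during the round, so $w\le W(r_m)\le C\max_i\tau_i$.

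### A.2 Orbits with the same itinerary

Let $r_n,\tilde r_n$ be orbits in $K$ with the same itinerary, possibly equal. Let $\kappa_n$ be the secant slope of $f_{a_n}$ between $\tau_n$ and $\tilde\tau_n$, or the tangent slope if they coincide. Then $\kappa_n\asymp1$, and $\tilde r_n-r_n$ solves

$$\delta_n=\eta_{n,a_{n+1}},\qquad\eta_{n+1,a_n}=\kappa_n\delta_n,\qquad\eta_{n+1,j}=\eta_{n,j}-\delta_n\quad(j\neq a_n). \tag{10}$$

This is (3) with $\alpha=1$, so parts 1 and 2 of Lemma 1 apply. Write $\mathbf 1$ for the vector of ones on the silent coordinates and $\|\cdot\|$ for the maximum norm.

**Lemma A1.** *On a brief interval $[n,m]$, every solution of (10) satisfies*

$$\max_{n\le i\le m}\|\eta_i\|+\sum_{i=n}^{m-1}|\delta_i|\le C\|\eta_m\|.$$

*Proof.* Since the $Q_i$ are nonnegative, it suffices to treat $\eta_m=\mathbf 1$. All terms are then nonnegative. Put $Z_i=W(\eta_i)+c_*\sum_{l=i}^{m-1}\delta_l$. From (10),

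$$W(\eta_{i+1})-W(\eta_i)=\big(\rho_{a_i}(1+\kappa_i)-\rho\big)\delta_i.$$

If $\tau_i,\tilde\tau_i\le\tau_*$, then (9) gives $Z_i\le Z_{i+1}$. There are at most $2\bar r/\tau_*$ other steps. At each of them $\delta_i\le CW(\eta_{i+1})$, so $Z_i\le CZ_{i+1}$. Hence $Z_i\le C$ throughout. ∎

**Lemma A2.** *For a straddling solution of (10), $|I|$ grows by a factor of at least $1+c$ over any two successive rounds.*

*Proof.* Let the rounds be $[n,n']$ and $[n',n'']$. Let $\xi_i$ be the lag of the active cell, so that $\xi_{i+1}-\xi_i=\delta_i$. A silent cell keeps its lag until after it has become active. Hence there are $k\in(n,n']$ and $m\in(n',n'']$ with $\xi_k=\min I_n$ and $\xi_m=\max I_{n'}$.

The intervals $I_i$ are nested. Therefore $\eta_m\le D\mathbf 1$, where $D=|I_{n''}|-|I_n|$. Compare with the solution ending at $D\mathbf 1$, and apply Lemma A1 on $[n',m]$ and $[k,n']$. This gives

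$$|I_n|\le\xi_m-\xi_k=\sum_{i=k}^{m-1}\delta_i\le CD.\qquad∎$$

Define row vectors by $\ell_0=(\rho_j)_{j\ne a_0}$ and $\ell_{n+1}=\ell_nQ_n$, and let $|\ell_n|=\ell_n\mathbf 1$. The entry of the newly silent cell is $\ell_{n+1,a_n}=|\ell_n|/\kappa_n$. The entries of cells that remain silent are unchanged.

**Lemma A3.** *Every entry of $\ell_n$ is at least $c|\ell_n|$. If also $\tilde\tau_i\ge\tau_i$ for $i<n$, and $[0,n]$ contains $k$ successive rounds, then every nonnegative solution of (10) on $[0,n]$ satisfies $\|\eta_n\|\le C\gamma^k\|\eta_0\|$.*

*Proof.* Suppose silent cell $j$ was last active at index $i$. Then $[i+1,n]$ is brief, so Lemma A1 gives

$$|\ell_n|=\ell_iQ_i\cdots Q_{n-1}\mathbf 1\le C|\ell_i|\le C\ell_{n,j}.$$

If $j$ has not yet been active, apply the same estimate on $[0,n]$.

When $\tilde\tau_i\ge\tau_i$, we have $\kappa_i\le f_{a_i}'(\tau_i)$. Strict concavity then gives

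$$\ell_{i+1}r_{i+1}-\ell_ir_i=|\ell_i|\Big(\frac{f_{a_i}(\tau_i)}{\kappa_i}-\tau_i\Big)\ge c\tau_i^2\,\ell_ir_i.$$

Each round has a step with $\tau_i\ge c$, so $|\ell_n|\ge c\gamma^{-k}$. Since $\ell_n\eta_n=\ell_0\eta_0$, the first assertion completes the proof. ∎

**Lemma A4.** *Suppose the itineraries agree on $[0,m]$. If $[0,n]$ and $[n,m]$ each contain $k$ successive rounds, then $\|\tilde r_n-r_n\|\le C\gamma^k$. Moreover, $\sum_{n<m}|\tilde\tau_n-\tau_n|\le C$.*

*Proof.* Divide $[0,m]$ into rounds at $0=n_0<\dots<n_R$, leaving a brief remainder. Put $\eta=\tilde r-r$, which is bounded by $\bar r$.

If $\eta_{n_k}$ has one strict sign, so do all earlier $\eta_n$. Lemma A3 then applies, after exchanging the orbits if necessary. Otherwise $\eta_{n_k}$ is straddling, and Lemma A2 applies up to $n_R$. In either case

$$\|\eta_{n_k}\|\le C(\gamma^k+\gamma^{R-k}).$$

Applying Lemma A1 to each piece gives both assertions. ∎

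### A.3 Realizing firing orders

Step (7) has the inverse

$$\tau_n=f_{a_n}^{-1}(r_{n+1,a_n}),\qquad r_{n,j}=r_{n+1,j}+\tau_n\quad(j\ne a_n).$$

Replace each $f_j$ by its tangent line beyond $\bar r$. This makes the inverse globally defined and changes no orbit in $K$.

For an admissible word $\omega=a_0\dots a_m$, let $\Gamma_\omega:X_{a_m}\to X_{a_0}$ be the composition of these inverses. It is $C^1$ and injective, and $\Gamma_\omega(0)=0$. For $\sigma$ in the unit simplex $\Delta$ of $X_{a_m}$,

$$\frac{d}{ds}W\big(\Gamma_\omega(s\sigma)\big)=\ell_m\sigma, \tag{11}$$

where $\ell_m$ is formed with tangent slopes. For fixed $\omega$ this derivative has a positive lower bound. So $W(\Gamma_\omega(s\sigma))$ takes each positive value exactly once, and $\omega$ is realized by an orbit starting in $Y$.

Given a sequence as in part (a), compactness of $K$ now gives a doubly infinite orbit in $K$ with that itinerary. It is unique by Lemma A4. If some $\tau_n$ were zero, all later durations would vanish, whereas every round has a step of length at least $c$. So all durations are positive. There are no ties, since a tie produces a zero duration. The solution extends over all time, and $r_{n,j}<\sup f_j$ shows that its states have $h_j>0$.

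Conversely, take any solution defined for all time. Waiting times are bounded, so every cell fires infinitely often in both directions. If $\tau_n\le\tau_*$ for all $n<n_0$, then $\sum_{n<n_0}\tau_n\le W(r_{n_0})/c_*<\infty$, which is impossible. Hence $W\ge w_*$ always, and the orbit lies in $K$. This proves (a).

Write $\pi(\mathbf a)$ for the state at index 0 of the orbit with itinerary $\mathbf a$. By Lemma A4, $\pi$ is continuous.

### A.4 Typical solutions

Let $V(\omega)$ be the volume of the states in $Y$ whose itinerary starts with $\omega$. States leading to ties lie in images of faces of the $X_a$ under the maps $\Gamma_\omega$, so they form a null set.

We have $|\det Q_n|=1/\kappa_n$. Using coordinates $s\sigma$ and changing from $s$ to $z=W(\Gamma_\omega(s\sigma))$ by (11), we obtain

$$V(\omega)\asymp\int_\Delta\int_w^{w'}\frac{s^{N-2}}{(\ell_m\sigma)\prod_{n<m}\kappa_n}\,dz\,d\sigma.$$

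Here $s\asymp1$ because $s\sigma\in K$, and $\ell_m\sigma\asymp|\ell_m|$ by Lemma A3. The integrand is thus comparable to $1/J$, where $J=|\ell_m|\prod\kappa_n$.

For fixed $\omega$, $J$ is a polynomial with nonnegative coefficients, of degree at most one in each $\kappa_n$. For two orbits in $K$ with itinerary $\omega$, Lemma A4 gives

$$\sum_{n<m}\big|\log f_{a_n}'(\tau_n)-\log f_{a_n}'(\tilde\tau_n)\big|\le C.$$

Their values of $J$ are therefore comparable. So $V(\omega)\asymp1/J$ along any such orbit.

Let $\omega'$ start with the last letter of $\omega$, and let $\omega*\omega'$ be the word obtained by merging that letter. By Lemma A3, $\ell_m$ is entrywise comparable to $|\ell_m|(\rho_j)_{j\neq a_m}$. Hence $J$ is multiplicative up to constants, and

$$V(\omega*\omega')\asymp V(\omega)V(\omega'). \tag{12}$$

The remaining argument is of the classical type due to Rényi (1957). Let $P_0$ be the law of the itinerary of a uniformly chosen point of $Y$, and let $S$ be the shift. Since $N\ge3$, any letter can be reached from any letter in exactly two steps. Summing (12) over intermediate words gives

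$$P_0([\omega]\cap S^{-n}E)\asymp P_0([\omega])P_0(E),\qquad n\ge m+2, \tag{13}$$

first for cylinders $E$ and then for Borel sets.

Any limit point $P$ of the Cesàro averages of $S^n_*P_0$ is invariant, and (13) gives $P\asymp P_0$. If $E$ is invariant, (13) extends to arbitrary Borel sets in place of $[\omega]$. Taking the complement of $E$ gives $P_0(E)\in\{0,1\}$. So $P$ is ergodic, and Birkhoff's theorem gives the positive word frequencies $P([\omega])$.

Extend $P$ to doubly infinite sequences and set $\mu=\pi_*P$. This measure is invariant and ergodic. By Lemma A4, an orbit in $K$ with the same future itinerary as $\pi(\mathbf a)$ is asymptotic to the orbit of $\pi(\mathbf a)$. Since $P_0\asymp P$, almost every point of $Y$ has empirical measures converging to $\mu$. The sets $Y$ can be taken nested and exhaust the nonzero states, so $\mu$ does not depend on $Y$. This proves (b).

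Finally, (12) gives $P([\omega b])\ge cP([\omega])$ for every $b\neq a_m$. There are at least two such $b$, so $P([\omega])\le(1-c)^m$. The entropy is thus at least $-\log(1-c)$, which proves (c). ∎

## Appendix B. Proof of Theorem 4

We use two facts about smooth planar fast–slow systems.

- Near a compact attracting branch, each orbit differs from an orbit on a slow manifold by $O(e^{-ct/\epsilon})$, together with its derivative in the initial point. The base point and the flow on the slow manifold converge in $C^1$ to their singular limits (Fenichel, 1979).
- An orbit that follows an attracting branch into a generic fold leaves along the fast fiber. The time and place at which it meets a fixed section across that fiber converge to their singular values (Krupa and Szmolyan, 2001).

**Convergence of the passage maps.** Place a section $\{h_a=\text{const}\}$ inside each phase. Let $\Phi$ be the singular map between successive sections, and let $v^*(h)$ give the branches at the second section. We claim that, near a regular solution, the corresponding map for (1) converges in $C^1$ to

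$$(v,h)\mapsto\big(v^*(\Phi(h)),\Phi(h)\big). \tag{14}$$

Until the trigger crosses $\theta$, the cells are uncoupled planar systems. For a slow crossing, the first fact and transversality give $C^1$ convergence of the crossing time and state.

For a fold, note that orbits on the slow manifold are translates $z_\epsilon(t-x)$ of one orbit, because $h'\ne0$. The shift $x$ converges in $C^1$ as a function of the initial point. At time $\zeta$ before the singular fold time, the trigger is $O(e^{-c/\epsilon})$-close to $z_\epsilon(t-x)$ in $C^1$. The exponent $c$ can be chosen independently of small $\zeta$, since a fixed initial part of the branch supplies it.

By the second fact, the crossing occurs within a further time $2\zeta$. Over this time Gronwall's inequality enlarges the error by at most $O(e^{C\zeta/\epsilon})$. For $\zeta$ small, it remains exponentially small. The crossing has speed of order $1/\epsilon$. Up to an exponentially small $C^1$ error, its time is therefore a constant plus $x$, and the trigger's state there is constant. The first fact applies to the other cells.

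Next, follow the system for a long fixed interval of fast time. By (R3), this is a regular perturbation problem with finitely many transversal switches. A slowly crossing trigger stays on its new side, because it continues to drift until its input changes. This stage converges in $C^1$ to a map that preserves $h$ and ends near the new branches. Applying the first fact up to the next section proves (14).

**Periodic orbits.** The limiting return map has $N$ zero eigenvalues, together with the $N-1$ singular multipliers. None equals 1, so its fixed point persists under $C^1$ perturbation. Continuity of eigenvalues and passage times gives (a).

**Chaotic sets.** The sequences in (b) form a compact shift-invariant set. Since $\pi$ is continuous, the corresponding singular orbits form a compact family with durations bounded below. We may therefore use common sections just after the escapes, and the convergence to (14) is uniform.

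This family is uniformly hyperbolic. Along each orbit, normalized backward iterates of $\mathbf 1$ accumulate on a nonzero nonnegative solution of (10). It contracts exponentially by Lemma A3, since rounds have at most $L$ steps. Normalized row vectors $\ell_n$ started in the remote past accumulate on a positive solution of the adjoint recursion. Its kernels have dimension $N-2$ and are straddling, so they expand exponentially by Lemma A2. The entries of $\ell_n$ are comparable, which bounds the angle between the two subspaces away from zero.

The linearized orbit equation for $\Phi$ thus has a uniformly bounded inverse on bounded sequences. The same holds for (14), whose voltage components are solved for explicitly. By the contraction mapping theorem, for small $\epsilon$ each singular orbit has a nearby orbit of (1) with the same firing order. Exponential dichotomies persist, with the same dimensions, under uniformly small perturbations (Henry, 1981, section 7.6). This proves (b). ∎
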